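# When Trained Workers Leave: Tight Bounds for Recruiting Improving Workers from a Changing Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile crowdsensing relies on participants who get better with practice. Huang, Liu and Xu model their recruitment as a budgeted bandit with increasing-then-converging rewards and a fixed pool of $K$ workers. We determine how far guarantees for this model can be extended when workers may arrive, leave or decline tasks. Even for identical, fully known workers, departures alone cost a factor of exactly $1+\frac13+\dots+\frac1{2K-1}$. For arbitrary availability, known concave learning curves and random costs, we give a polynomial-time algorithm that loses a factor of $(\frac12+o(1))\log_2K$. No polynomial-time algorithm improves this leading constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When curves and costs must also be learned, the optimal factor is $\Theta(\sqrt K)$, and we attain it with an additive term logarithmic in the budget.

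## 1 Introduction

Mobile crowdsensing platforms collect photographs, audits and measurements from members of the public. These workers improve as they complete tasks, so each assignment is partly an investment in training. The investment pays off only if the worker is still there later.

Huang, Liu and Xu [1] study the training side of this problem. A worker's expected reward rises linearly for $\nu_i$ tasks and then stays at a plateau $\mu_i^*$. Each task consumes a random part of a time budget $B$. Their Lemma 1 shows that using a single worker is optimal up to that worker's training cost. Their Theorem 1 states a regret bound that is logarithmic in $B$ and includes the training term $\sum_i\nu_i\mu_i^*$. They explicitly leave out refusals, arrivals and departures. A platform that knows its workers can then follow the offline optimum, so regret comes from learning.

In this paper, we ask how much of this survives when the pool changes. We seek guarantees that are uniform over learning curves, and so cover short campaigns in which training takes a substantial part of the budget. In this sense, sublinear regret is impossible even when there is nothing to learn. We therefore determine the best *factor* by which the offline optimum can be approximated.

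Our contributions are the following.

- **An exact lower bound.** No algorithm beats the factor $\alpha_K=\sum_{j=1}^K\frac1{2j-1}=\frac12\ln K+O(1)$, even for identical known workers who only depart. In that setting $\alpha_K$ is attained (Theorem 1).
- **An algorithm for arbitrary availability.** For known, heterogeneous curves and mean costs, our algorithm Bid-Race attains $\frac12\log_2K+O(\log\log K)$ in polynomial time (Theorem 2).
- **A matching computational lower bound.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains $\frac{1-\eta}2\log_2K$ for any fixed $\eta>0$ (Theorem 3).
- **Learning from a changing pool.** With unknown curves and costs, our algorithm Sample-Slope attains the optimal order $\sqrt K$. Its additive term is logarithmic in $B$ and involves no gaps or convergence points (Theorem 4).

## 2 Related work

**Bandits with improving arms:** Heidari et al. [2] introduced arms with increasing concave rewards. Xia et al. [3] studied the piecewise-linear model used in [1], and Fiandri et al. [4] proved regret lower bounds for noisy concave curves. For unknown curves, Blum and Ravichandran [5] proved a lower bound of $\sqrt K/3$ on the competitive ratio and an upper bound of $O(\sqrt K\log K)$. Li [6] removed the logarithm. In all of these works every arm is always available, whereas stochastic sleeping bandits [7] have changing availability but no training. Sample-Slope borrows the comparison with a line through the origin from [5] and the sampling of $\sqrt K$ arms from [6]. It has no commitment phase, since a committed worker could leave.

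**Allocation with increasing returns:** Online allocation with diminishing returns admits constant ratios [8], [9]. Here cumulative rewards are convex. With identical linear curves, our offline problem is essentially the maximum 1-mean set cover problem, whose approximation threshold is 2 [10]. The closest online work we know is that of Awerbuch et al. [11], who commit to a resource of unknown future availability at a logarithmic loss. Our benchmark may train many different workers at once, and we know of no earlier competitive analysis against it.

**Proof techniques:** Random nested sets and random priorities go back to [8]. Combining Feige's coverage instances [12], [13] with a random online process is due to Feige and Korman [14], and our reduction follows the pattern of Kapralov et al. [15]. Rounding by exponential clocks is standard [16], [17]. Lemma 2 is a case of the formula for the magnitude of a subset of the line [18]. The new ingredients are the bids that drive the clocks, and a bound showing that on hard instances no algorithm keeps its workers asymptotically better than the clocks do.

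## 3 System Model

**Online Worker Recruitment:** There are $K\ge2$ workers. As in the primary interpretation of [1], cost is execution time and the budget $B\in\mathbb N$ is a deadline. We divide it into unit slots $t=1,\dots,B$. At the start of slot $t$, the platform sees a nonempty set $S_t\subseteq[K]$ of available workers. It gives the slot to some $A_t\in S_t$ or stays idle. The sets are arbitrary but fixed in advance. Let $N_{i,t}$ count the slots given to $i$ up to and including $t$.

**Reward & Cost Feedback:** The $n$-th task of worker $i$ yields a reward $r_{i,n}\in[0,1]$ of mean $\mu_i(n)$. It takes time $Y_{i,n}\in[0,1]$, whose law depends only on $i$ and has mean $c_i\ge c_{\min}>0$. The pairs $(r_{i,n},Y_{i,n})$ are independent. Each curve $\mu_i:[0,\infty)\to[0,1]$ is nondecreasing and concave. This covers the piecewise-linear, exponential and polynomial curves of [1].

**Budget Constraint:** A worker performs tasks consecutively during its slots and resumes an unfinished task in its next slot. Let $\hat G_i(n)$ be the reward of the tasks that $i$ completes in its first $n$ slots. An algorithm $\mathcal A$ earns $R_{\mathcal A,B}=\sum_i\hat G_i(N_{i,B})$.

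**Objective:** A *schedule* is a family of disjoint sets $T_i\subseteq\{t:i\in S_t\}$. With $F_i(m)=\sum_{n=1}^m\mu_i(n)$, define
$$R^*(B)=\max_{\text{schedules}}\sum_iF_i\big(\lfloor|T_i|/c_i\rfloor\big),\qquad \mathrm{Regret}_\alpha(\mathcal A,B)=\frac{R^*(B)}\alpha-\mathbb E[R_{\mathcal A,B}].$$
An algorithm *attains the factor* $\alpha$ if, for fixed $K$ and $c_{\min}$, its $\alpha$-regret is at most $o(B)$ uniformly over instances.

Our lower bounds use *plain* instances. Every task takes exactly one slot, and the $n$-th task of every worker pays exactly $\min\{n/\nu,1\}$ for a known $\nu$. Slots are then the rounds of [1]. If no worker receives more than $\nu$ slots, then
$$R_{\mathcal A,B}=\frac1{2\nu}\sum_iN_{i,B}(N_{i,B}+1)=\frac1\nu\,\#\{(s,t):s\le t,\ A_s=A_t\},\tag{1}$$
where idle slots are not counted.

We first express costs in terms of slots. Put
$$g_i(k)=\frac{\mu_i(k/c_i)}{c_i},\qquad G_i(n)=\sum_{k=1}^ng_i(k),\qquad G^*=\max_{\text{schedules}}\sum_iG_i(|T_i|).$$
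Then $g_i(k)$ is nondecreasing and, by concavity, $g_i(k)/k$ is nonincreasing.

**Lemma 1 (Reduction to slots).**

(a) $R^*(B)\le G^*+K$.

(b) Suppose $\mathcal A$ ignores the observed rewards and costs, and $\mathbb E\sum_iG_i(N_{i,B})\ge G^*/\alpha$ with $\alpha\ge1$. Then $\mathrm{Regret}_\alpha(\mathcal A,B)\le3K/c_{\min}$.

(c) If $\sum_{k\le m}a_k\ge\frac{m(m+1)}{2\Lambda}$ for all $m\le n$, then $\sum_{k\le n}\frac{g_i(k)}ka_k\ge G_i(n)/\Lambda$.

*Proof.* Drop the index $i$. The function $I(x)=\int_0^x\mu$ is nondecreasing, convex and 1-Lipschitz. Comparing Riemann sums gives
$$I(m)\le F(m)\le I(m)+1,\qquad I(n/c)\le G(n)\le I(n/c)+1/c.\tag{2}$$
This proves (a).

For (b), fix $n\ge1$ and let $\tau$ be the first $m$ with $Y_1+\dots+Y_m>n$. Wald's identity gives $\mathbb E\tau\ge n/c$. The event $\{\tau\ge m\}$ is independent of $r_m$, so (2) and Jensen's inequality give
$$\mathbb E\hat G(n)\ge\mathbb EF(\tau)-1\ge I(n/c)-1\ge G(n)-2/c.$$
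Condition on the counts $N_{i,B}$, sum over workers and use (a).

Part (c) is summation by parts, because $g(k)/k$ is nonnegative and nonincreasing. ∎

## 4 Algorithm Design

### 4.1 Overview of the Algorithms

Spreading tasks over many workers trains nobody. Always preferring the most experienced worker may overlook the one who stays. Bid-Race resolves this by spreading *probability* over workers while using the same random numbers in every slot. It needs the curves and mean costs. Sample-Slope needs only $K$ and $c_{\min}$. Neither needs $B$.

### 4.2 Bid-Race Algorithm

#### 4.2.1 Bids

In slot $t$, the available workers receive deterministic shares $x_{i,t}>0$ that sum to one. Unavailable workers have share zero. The bid of worker $i$ at share $x$ is
$$v_{i,t}(x)=\max_{P\subseteq\{s<t:\ i\in S_s\}}\ \frac{g_i(|P|+1)}{|P|+1}\Big(1+\sum_{s\in P}\frac{x_{i,s}}{x_{i,s}+x}\Big).\tag{3}$$
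The bid is a lower estimate of the worker's reward if selected. A larger share lowers it, because the worker is then also selected in runs where it has had little training. Indeed, $v_{i,t}(x)$ is nonincreasing in $x$, while $x\,v_{i,t}(x)$ is nondecreasing.

For each value of $|P|$, the maximum in (3) uses the largest earlier shares. Bids can therefore be computed in polynomial time.

#### 4.2.2 Worker Selection

**Algorithm 1: Bid-Race**

1. Set $h=\lceil\log_2K\rceil$ and $J=K(h+1)$. Draw independent rate-one exponential variables $E_1,\dots,E_K$.
2. In each slot $t$:
   - Give each $i\in S_t$ one token, so that $m_i=1$.
   - While $\sum_{i\in S_t}m_i<J$, give a token to a worker in $S_t$ maximizing $v_{i,t}(m_i/J)$, breaking ties by label.
   - Set $x_{i,t}=m_i/J$ and select $A_t=\arg\min_{i\in S_t}E_i/x_{i,t}$.

**Proposition 1 (cf. [16], [17]).** We have $\mathbf P(A_t=i)=x_{i,t}$. For $i\in S_s\cap S_t$,
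$$\mathbf P(A_s=i\mid A_t=i)\ge\frac{x_{i,s}}{x_{i,s}+x_{i,t}}.$$

*Proof.* The first claim is the law of the minimum of independent exponentials. Worker $i$ wins both slots if $E_j>\lambda_jE_i$ for all $j\ne i$, where $\lambda_j=\max\{x_{j,s}/x_{i,s},\,x_{j,t}/x_{i,t}\}$. This has probability
$$\Big(1+\sum_{j\ne i}\lambda_j\Big)^{-1}\ge\Big(\frac1{x_{i,s}}+\frac1{x_{i,t}}\Big)^{-1}.$$
Divide by $x_{i,t}$. ∎

### 4.3 Sample-Slope Algorithm

With $b=5/c_{\min}$, the index of worker $i$ before its $k$-th slot is
$$s_i(k)=\min_{1\le l\le k}\frac{\hat G_i(l-1)+b}{l^2}.$$
It is observable and nonincreasing, and serves as an optimistic proxy for $g_i(k)/k$.

**Algorithm 2: Sample-Slope**

1. Put each worker in a set $Q$ independently with probability $q=1/(1+\sqrt K)$.
2. In slot $t$, select the worker in $S_t\cap Q$ with the largest $s_i(N_{i,t-1}+1)$, breaking ties by label. Stay idle if there is none.

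## 5 Regret Analysis

### 5.1 The Exact Cost of Departures

For $p\in\mathbb R^K$, let $\Phi(p)=\sum_{j,l}p_jp_l\frac{\min\{j,l\}}{\max\{j,l\}}$.

**Lemma 2.** On the hyperplane $\sum_jp_j=m\ge0$, the minimum of $\Phi$ is $m^2/\alpha_K$. It is attained at a nonnegative vector.

*Proof.* Let $u_r=\sum_{j\ge r}p_j/j$, so that $\sum_ru_r=m$. Since
$$\frac{\min\{j,l\}}{\max\{j,l\}}=\frac1{jl}\sum_{r\le\min\{j,l\}}(2r-1),$$
we have $\Phi(p)=\sum_r(2r-1)u_r^2$. Cauchy–Schwarz gives $\Phi(p)\ge m^2/\alpha_K$, with equality when $u_r$ is proportional to $1/(2r-1)$. In that case $p_j=j(u_j-u_{j+1})\ge0$, where $u_{K+1}=0$. ∎

**Theorem 1.** Consider instances with $S_1\supseteq S_2\supseteq\dots\supseteq S_B$.

(a) Let $B\ge K^2$. For every randomized algorithm there is such a plain instance with $R^*(B)=(B+1)/2$ and
$$\mathbb E[R_{\mathcal A,B}]\le R^*(B)/\alpha_K+1.$$

(b) Suppose all workers have the same curve and mean cost. Draw one uniformly random order and always select the first available worker. Then $\mathrm{Regret}_{\alpha_K}\le3K/c_{\min}$.

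**Remark:** The experiments of [1] use pools of 2 and 12 workers. Since $\alpha_2=4/3$ and $\alpha_{12}\approx2.22$, departures can cost 25% and 55% of the optimum at these sizes.

*Proof.* (a) Let $p^*$ be the minimizer of Lemma 2 for $m=B$. Round it to a nonnegative integer vector $p$ with sum $B$ and $|p_j-p_j^*|\le1$. Because $p^*$ is the minimizer on the hyperplane, the cross term vanishes and
$$\Phi(p)=\Phi(p^*)+\Phi(p-p^*)\le B^2/\alpha_K+K^2.$$

Take $\nu=B$. Let workers leave in uniformly random order, with exactly $j$ present during $p_j$ slots. Using a final survivor throughout earns the optimum $(B+1)/2$.

Given the history through slot $s$, a later set $S_t$ is a uniform subset of $S_s$ of the prescribed size. Hence $\mathbf P(A_s=A_t)\le|S_t|/|S_s|$. By (1),
$$\mathbb E[R_{\mathcal A,B}]\le\frac1B\sum_{s\le t}\frac{|S_t|}{|S_s|}=\frac{\Phi(p)+B}{2B}\le\frac B{2\alpha_K}+1.$$
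Some fixed departure order satisfies the same bound.

(b) For $s\le t$, we have $A_s=A_t$ exactly when the first worker of $S_s$ lies in $S_t$. This has probability $|S_t|/|S_s|$. Put $a_t=\mathbb EN_{A_t,t}$. If $p_j$ counts the slots $t\le m$ with $|S_t|=j$, then
$$\sum_{t\le m}a_t=\frac{\Phi(p)+m}2\ge\frac{m(m+1)}{2\alpha_K}.$$
As $N_{A_t,t}\le t$, we have $\mathbb Eg(N_{A_t,t})\ge a_t\,g(t)/t$. Lemma 1(c) gives $\mathbb E\sum_iG(N_{i,B})\ge G(B)/\alpha_K$. Since $g$ is nondecreasing, $G(B)\ge G^*$. Apply Lemma 1(b). ∎

### 5.2 Arbitrary Availability

We now analyze Bid-Race. Define the *price* of slot $t$ by $y_t=\max_{i\in S_t}v_{i,t}(x_{i,t})$. We show that the algorithm nearly collects these prices, and that their sum is large.

**Lemma 3.** $\mathbb E\,g_{A_t}(N_{A_t,t})\ge(1-K/J)\,y_t$.

*Proof.* Fix $i\in S_t$ and a set $P$ as in (3). Let $Z=1+\#\{s\in P:A_s=i\}$. On the event $A_t=i$, we have $Z\le N_{i,t}$ and $Z\le|P|+1$. Thus
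$$g_i(N_{i,t})\ge g_i(Z)\ge Z\,\frac{g_i(|P|+1)}{|P|+1}.$$
By Proposition 1, $\mathbb E\,g_{A_t}(N_{A_t,t})\ge\sum_{i\in S_t}x_{i,t}v_{i,t}(x_{i,t})$.

Bids only fall as tokens are handed out. A worker with $m_i\ge2$ therefore won its last token with a bid $v_{i,t}((m_i-1)/J)\ge y_t$. Since $x\,v_{i,t}(x)$ is nondecreasing,
$$x_{i,t}v_{i,t}(x_{i,t})\ge\frac{m_i-1}J\,y_t.$$
This also holds when $m_i=1$. Sum over $i\in S_t$. ∎

**Lemma 4.** Let $\kappa(z)=1/(1+e^{|z|})$ and $\Lambda=\frac12\log_2J+3$. For all $z_1,\dots,z_m\in[-\ln J,0]$,
$$\sum_{k,l}\kappa(z_k-z_l)\ge m^2/\Lambda.$$

*Proof.* For $r>0$, the function $f=\sum_k\mathbf 1_{[z_k,z_k+r]}$ has integral $mr$ and is supported in an interval of length $\ln J+r$. By Cauchy–Schwarz,
$$\sum_{k,l}(r-|z_k-z_l|)_+=\int f^2\ge\frac{m^2r^2}{\ln J+r}.$$
We have $\kappa''\ge0$ on $(0,\infty)$ and $\kappa(z)=\int_0^\infty(r-|z|)_+\kappa''(r)\,dr$. Integration by parts gives
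$$\int_0^\infty r^2\kappa''=2\int_0^\infty\kappa=2\ln2,\qquad\int_0^\infty r^3\kappa''=6\int_0^\infty r\kappa=\frac{\pi^2}2.$$
Jensen's inequality for the density $r^2\kappa''(r)/(2\ln2)$ now yields
$$\sum_{k,l}\kappa(z_k-z_l)\ge m^2\int_0^\infty\frac{r^2\kappa''(r)}{\ln J+r}\,dr\ge\frac{2m^2\ln2}{\ln J+\pi^2/(4\ln2)}.$$
The claim follows because $\pi^2/(8\ln^22)<3$. ∎

**Theorem 2.** Let
$$\beta_K=\Big(1+\frac1h\Big)\Big(\frac12\log_2J+3\Big)=\frac12\log_2K+O(\log\log K).$$
On every instance, Bid-Race satisfies $\mathrm{Regret}_{\beta_K}\le3K/c_{\min}$.

**Remark:** The additive term depends on neither the budget nor the convergence points.

*Proof.* Take a schedule attaining $G^*$ and fix a worker $i$. Write $T_i=\{t_1<\dots<t_n\}$ and $z_k=\ln x_{i,t_k}\in[-\ln J,0]$. Choosing $P=\{t_1,\dots,t_{k-1}\}$ in (3) gives
$$y_{t_k}\ge\frac{g_i(k)}k\,a_k,\qquad a_k=1+\sum_{l<k}\kappa(z_k-z_l).$$
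By Lemma 4 and $\kappa(0)=1/2$, for every $m\le n$,
$$\sum_{k\le m}a_k\ge m+\frac12\Big(\frac{m^2}\Lambda-\frac m2\Big)\ge\frac{m(m+1)}{2\Lambda}.$$
Lemma 1(c) gives $\sum_{t\in T_i}y_t\ge G_i(|T_i|)/\Lambda$.

The sets $T_i$ are disjoint, so $\sum_ty_t\ge G^*/\Lambda$. Lemma 3 then gives $\mathbb E\sum_iG_i(N_{i,B})\ge G^*/\beta_K$, and Lemma 1(b) finishes the proof. ∎

### 5.3 Optimality in Polynomial Time

Theorems 1 and 2 differ asymptotically by the factor $1/\ln2$. We show that efficient algorithms must pay it, using the following known result.

**Proposition 2 ([12], [13]; see also the proof of [10, Theorem 3]).** Fix $\varepsilon_0,c_0>0$. Given $m$ subsets of a $u$-element universe, each of size $u/k$, it is NP-hard to distinguish these two cases.

- YES: some $k$ of the sets partition the universe.
- NO: for each $r\le c_0k$, any $r$ sets cover at most a fraction $1-(1-1/k)^r+\varepsilon_0$ of the universe.

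Fix a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, and take $\varepsilon_0=\varepsilon/2$ and $c_0=\ln(1/\varepsilon)$. Inputs with bounded $k$ or an uncovered element are easy to decide. We may therefore assume that every element lies in some set, and that $k$ exceeds any given constant, in particular $(1+c_0)/\varepsilon$.

Let $\phi(x)=1-e^{-x}$. In the NO case, for *every* $r$, any $r$ sets cover at most a fraction $\phi(r/k)+\varepsilon$. For $r\le c_0k$ this follows from $e^{-r/k}-(1-1/k)^r\le r/(2k^2)$. For larger $r$ the bound exceeds one.

**Construction:** Put
$$L=\varepsilon^{-1}\lceil\log_2(m/\varepsilon)\rceil,\qquad n=L/\varepsilon,\qquad d_j=\big\lceil\varepsilon^{-1}2^{\varepsilon(n-j)}\big\rceil\quad(1\le j\le n).$$
There are $d_1$ cohorts, each with one worker for each of the $m$ sets. Thus $K=md_1$ is polynomial in $m$, and
$$\log_2K\le(1+\varepsilon)L,\qquad d_l/d_j\le(1+\varepsilon)2^{-\varepsilon(l-j)}\quad(j<l).\tag{4}$$

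The campaign has $n$ epochs. Cohorts leave in uniformly random order, with $d_j$ present in epoch $j$. Each epoch has one slot per element, so $B=nu$. A worker is available in a slot if its cohort is present and its set contains that element. The instance is plain with $\nu=B/k$, and no worker is available more than $\nu$ times.

Fix any algorithm. Let $z_j(i)\in[0,1]$ be the number of slots of epoch $j$ given to $i$, divided by $u/k$. Then $\sum_iz_j(i)\le k$. In the NO case, every set $W$ of workers satisfies
$$z_j(W):=\sum_{i\in W}z_j(i)\le k\big(\phi(|W|/k)+\varepsilon\big).\tag{5}$$

The next lemma is the converse of Proposition 1: the same fraction $\rho/(1+\rho)$ appears as an upper bound.

**Lemma 5.** In the NO case, for $j<l$ and $\rho=d_l/d_j$,
$$\frac1k\,\mathbb E\langle z_j,z_l\rangle\le\psi(\rho):=\frac\rho{1+\rho}+\sqrt{3\varepsilon}\,\rho.$$

*Proof.* Condition on the history through epoch $j$. For $\theta\in[0,1]$, let $W_\theta=\{i:z_j(i)>\theta\}$ and $w_\theta=|W_\theta|/k$. Let $W'_\theta$ consist of the members of $W_\theta$ whose cohorts are present in epoch $l$. Then $\mathbb E|W'_\theta|=\rho kw_\theta$, and
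$$X:=\frac1k\,\mathbb E\langle z_j,z_l\rangle=\frac1k\int_0^1\mathbb E\,z_l(W'_\theta)\,d\theta.$$

**Step 1.** Since $z_l(W'_\theta)\le|W'_\theta|$ and $\int_0^1w_\theta\,d\theta\le1$, we have
$$X\le\rho\le\frac\rho{1+\rho}+\rho^2.$$

**Step 2.** By (5) and the concavity of $\phi$, we have $X\le\varepsilon+\int_0^1\phi(\rho w_\theta)\,d\theta$. To bound this integral, write
$$\phi(\rho w)=\int_0^\infty\min\{w,x\}\,\rho^2e^{-\rho x}\,dx.$$
For an integer $r$, the quantity $\int_0^1\min\{|W_\theta|,r\}\,d\theta$ is the sum of the $r$ largest entries of $z_j$, padded with zeros if necessary. Taking $r=\lceil xk\rceil$ and using (5) again,
$$\int_0^1\min\{w_\theta,x\}\,d\theta\le\phi(x+1/k)+\varepsilon\le\phi(x)+2\varepsilon.$$
Therefore
$$X\le\varepsilon+\int_0^\infty(\phi(x)+2\varepsilon)\rho^2e^{-\rho x}\,dx\le\frac\rho{1+\rho}+3\varepsilon.$$

Combine the two steps using $\min\{\rho^2,3\varepsilon\}\le\sqrt{3\varepsilon}\,\rho$. ∎

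**Theorem 3.** Fix $\eta,\gamma\in(0,1)$ and $C>0$, and let $\alpha=\frac{1-\eta}2\log_2K$. Suppose a randomized algorithm runs in time polynomial in $K$ and $B$, and satisfies $\mathrm{Regret}_\alpha\le K^CB^{1-\gamma}$ on all plain instances with sufficiently large $K$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark:** Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems 2 and 3 identify the best polynomial-time factor, with additive terms of this form, as $(\frac12+o(1))\log_2K$.

*Proof.* Choose $\varepsilon$ so that $(1+\varepsilon)(1+8\sqrt\varepsilon)\le1+\eta/4$. Replacing every element by equally many copies preserves both cases and does not change $K$. With polynomially many copies, both $K^CB^{1-\gamma}$ and $k/2$ are at most $\eta B/(4\log_2K)$.

In the YES case, take the $k$ workers forming a partition in a cohort that stays to the end. Each can receive $\nu$ slots, so $R^*(B)\ge B/2$ for every departure order. The assumed guarantee gives
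$$\mathbb E[R_{\mathcal A,B}]\ge\Big(1+\frac{3\eta}4\Big)\frac B{\log_2K}.$$

In the NO case, (1) gives
$$R_{\mathcal A,B}\le\frac B{2n^2}\sum_{j,l}\frac{\langle z_j,z_l\rangle}k+\frac k2.$$
Each diagonal term of the sum is at most one. The function $\psi$ is increasing and concave with $\psi(0)=0$. By (4), for each $j$,
$$\sum_{l>j}\psi(d_l/d_j)\le(1+\varepsilon)\int_0^\infty\psi(2^{-\varepsilon x})\,dx=\frac{1+\varepsilon}\varepsilon\Big(1+\frac{\sqrt{3\varepsilon}}{\ln2}\Big).$$
By Lemma 5, the expected double sum is at most $(2n/\varepsilon)(1+8\sqrt\varepsilon)$. Using $\varepsilon n=L$ and (4),
$$\mathbb E[R_{\mathcal A,B}]\le(1+8\sqrt\varepsilon)\frac BL+\frac k2\le\Big(1+\frac\eta2\Big)\frac B{\log_2K}.$$

Rewards lie in $[0,B]$. By Hoeffding's inequality, $O(\eta^{-2}\log^2K)$ independent simulations distinguish the two cases with probability at least $2/3$. Each takes polynomial time. ∎

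### 5.4 Unknown Curves and Costs

We turn to Sample-Slope. For the next two lemmas, fix the outcomes of all tasks, so that each $s_i$ is a fixed nonincreasing sequence. Given $\theta>0$, call a slot *high* if its worker is selected with an index above $\theta$.

**Lemma 6.** Let worker $i\notin Q'$ be available in a set $T$ of $n$ slots, with $s_i(n)>\theta$. Let $H'$ be the set of high slots in the run with sample $Q'$. Then $i$ receives at least $|T\setminus H'|$ slots in the run with sample $Q'\cup\{i\}$.

*Proof.* Mark the first run with primes. We claim that $N_{j,t}\le N'_{j,t}$ for all $j\in Q'$ and all $t$. A first violation would require the second run to select $j$ when its two counts are equal. In the first run, $j$ then has the same index and its rivals have no larger indices. So it is selected there too, which proves the claim.

In the second run, let $D$ be the slots given to $i$, and let $H$ be the high slots given to $Q'$. A worker's high slots are an initial segment of its slots, so the claim gives $|H|\le|H'|$. The claim also shows that indices in $Q'$ are at least as large in the second run, so $H'\subseteq H\cup D$.

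If $|D|\ge n$, we are done. Otherwise the index of $i$ always exceeds $\theta$, so $T\subseteq H\cup D$. Hence $|T\cup H'|\le|H'|+|D|$. ∎

**Lemma 7.** Let $V=\sum_i\sum_{k\le N_{i,B}}k\,s_i(k)$. For every schedule,
$$\mathbb E_Q[V]\ge\frac1{4\sqrt K+2}\sum_i\sum_{k\le|T_i|}k\,s_i(k).$$

*Proof.* Give a worker's $k$-th slot weight $k$, and let $V_\theta$ be the total weight of the high slots. Then $V=\int_0^\infty V_\theta\,d\theta$.

Fix $\theta$. Let $n_i=\#\{k\le|T_i|:s_i(k)>\theta\}$ and $\sigma_i=|Q\setminus\{i\}|$. Among the first $n_i$ slots of $T_i$, let $h_i$ count those that are high in the run with sample $Q\setminus\{i\}$.

- If $i\in Q$, Lemma 6 shows that $i$ receives high slots of total weight at least $(n_i-h_i)(n_i-h_i+1)/2$.
- If $i\notin Q$, those $h_i$ slots are shared among $\sigma_i$ workers. Their weight is at least $(h_i^2/\sigma_i+h_i)/2$, with $0/0=0$.

Each slot is counted at most once under each case. The pair $(h_i,\sigma_i)$ is independent of the event $i\in Q$. Using $q\le1/2$ and Cauchy–Schwarz,
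$$4\,\mathbb EV_\theta\ge\sum_i\mathbb E\Big[q(n_i-h_i)^2+(1-q)\frac{h_i^2}{\sigma_i}+qn_i\Big]\ge\sum_i\mathbb E\Big[\frac{n_i^2}{1/q+\sigma_i/(1-q)}+qn_i\Big].$$
The denominator has mean at most $1+2\sqrt K$. Jensen's inequality gives
$$\mathbb EV_\theta\ge\frac1{4\sqrt K+2}\sum_i\frac{n_i(n_i+1)}2.$$
Integrate over $\theta$. ∎

**Lemma 8.** Each worker has a variable $\xi_i\ge0$, determined by its tasks, with $\mathbf P(\xi_i\ge w)\le4e^{-w}$ and the following property. With $\zeta_i=(10\xi_i+5)/c_i$, for all $n$,
$$\hat G_i(n)\le8G_i(n)+\zeta_i,\qquad G_i(n)\le8\hat G_i(n)+\zeta_i.$$

*Proof.* Drop the index $i$. For independent $X_l\in[0,1]$ with means $p_l$, we have $\mathbb Ee^{X_l-2p_l}\le1$ and $\mathbb Ee^{p_l/2-X_l}\le1$. By the maximal inequality for nonnegative supermartingales, each of
$$\sup_{m\ge0}\sum_{l\le m}(X_l-2p_l),\qquad\sup_{m\ge0}\sum_{l\le m}(p_l/2-X_l)$$
is at least $w$ with probability at most $e^{-w}$. Let $\xi$ be the largest of the four suprema obtained from rewards and from costs.

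Suppose $M$ tasks are completed in $n\ge1$ slots. Then
$$cM/2-\xi\le n\le2c(M+1)+\xi,\qquad F(M)/2-\xi\le\hat G(n)\le2F(M)+\xi.$$
Concavity of $\mu$ gives $I(2x)\le4I(x)$. Together with (2) and the Lipschitz property of $I$, this yields
$$\hat G(n)\le2I(2n/c)+4\xi/c+2+\xi\le8G(n)+\zeta,$$
$$G(n)\le4I\Big(\frac n{2c}\Big)+\frac1c\le4F(M)+4+\frac{2\xi+1}c\le8\hat G(n)+\zeta.\qquad∎$$

**Theorem 4.** On every instance, Sample-Slope satisfies
$$\mathrm{Regret}_\alpha\le\frac{7\sqrt K\ln(eB)}{c_{\min}}\qquad\text{for }\alpha=2^{13}\sqrt K.$$

**Remark:** The order $\sqrt K$ is optimal. Blum and Ravichandran [5] show that every algorithm earns at most $3R^*(B)/\sqrt K$ on some fixed pool with unknown piecewise-linear curves, unit costs and $R^*(B)\ge B/2$. Thus the losses from learning and from availability do not multiply. We have not optimized the constant.

*Proof.* With probability at least $3/4$, we have $\xi_i\le3$. In that case Lemma 8 gives, for all $l\le k$,
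$$8(\hat G_i(l-1)+b)\ge G_i(l-1)+\frac1{c_i}\ge G_i(l)\ge\frac{l^2}2\cdot\frac{g_i(k)}k.$$
Hence $k\,s_i(k)\ge g_i(k)/16$ for all $k$. Apply Lemma 7 to a schedule attaining $G^*$ and average over the task outcomes. Since $4\sqrt K+2\le6\sqrt K$, we get $\mathbb EV\ge G^*/(128\sqrt K)$.

In the other direction, Lemma 8 gives
$$k\,s_i(k)\le\frac{\hat G_i(k-1)+b}k\le8g_i(k)+\frac{\zeta_i+b}k.$$
Summing and applying Lemma 8 once more,
$$V\le64R_{\mathcal A,B}+\sum_{i\in Q}(9\zeta_i+b)\ln(eB).$$
The sample $Q$ is independent of the tasks, $\mathbb E|Q|\le\sqrt K$, and $\mathbb E\zeta_i\le45/c_{\min}$. Therefore
$$\mathbb E[R_{\mathcal A,B}]\ge\frac{G^*}{2^{13}\sqrt K}-\frac{410}{64}\cdot\frac{\sqrt K\ln(eB)}{c_{\min}}.$$
Lemma 1(a) completes the proof. ∎

**Remark: The Training Term for Large Budgets.** With a changing pool, the term $\sum_i\nu_i\mu_i^*$ of [1] is needed even when the workers are known. Take a plain instance with $K$ and $\nu$ even and any $B\ge K\nu/2$. Present disjoint pairs of workers for $\nu$ slots each, and let a random member of each pair leave halfway. The last survivor stays until the deadline. By (1), each pair costs at least $\frac1\nu\cdot\frac12(\nu/2)^2=\nu/8$ in expectation. The ordinary regret is thus at least $\frac1{16}\sum_i\nu_i\mu_i^*$.

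This is the right order. Piecewise-linear curves satisfy $n\mu_i^*/c_i-\nu_i\mu_i^*\le G_i(n)\le n\mu_i^*/c_i$. By the proof of Lemma 1(b), selecting the available worker with the largest $\mu_i^*/c_i$ has regret at most $\sum_i\nu_i\mu_i^*+3K/c_{\min}$.

## 6 Conclusion

We determined the cost of removing the fixed-pool assumption from the model of [1]. Departures of identical workers cost exactly the factor $\sum_{j\le K}1/(2j-1)$. Arbitrary availability costs polynomial-time algorithms $(\frac12+o(1))\log_2K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unknown workers the factor is $\Theta(\sqrt K)$.

Two questions remain. Without a limit on computation, we have only placed the general factor for known workers between $(\frac12+o(1))\ln K$ and $(\frac12+o(1))\log_2K$. Also, our upper bounds treat cost as time and do not cover a separate monetary budget.
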